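# Superlinear Convergence of Multiobjective Descent Methods with a Single Trade-off Metric

Claude

*Autonomous unpublished manuscript*

**Abstract** A metric shared by all objectives keeps the subproblems of a multiobjective descent method cheap. However, it can match only one weighted sum of the Hessians, and the weights change during the iteration. For their Barzilai-Borwein descent method with variable metrics (BBDMO_VM), Chen, Tang and Yang proved linear convergence under uniform bounds on the metrics, and asked whether the convergence is superlinear. We answer this question for the BFGS trade-off metric on strongly convex problems. No bounds on the metrics need to be assumed. If the limit has a unique, positive multiplier and the Hessians are Lipschitz near it, the method converges two-step superlinearly, with error at most $(C/k)^{k/4}$. Without uniqueness it can be exactly linear, even on quadratics. We then stabilize the weights and correct the trial point. The resulting method still stores one matrix, solves only quadratic problems over the simplex and decreases every objective. It converges Q-superlinearly, with error at most $(C/k)^{k/2}$, without uniqueness or positivity of the multipliers. Only the trade-off Hessians must be positive definite, so individual objectives may be linear or nonconvex.

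## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n}F(x),\tag{MOP}$$
where $F=(F_1,\dots,F_m)$ has Lipschitz continuous gradients. A descent method for (MOP) seeks a Pareto solution through points at which all objectives decrease. Its weights are not fixed in advance, but come from the dual of a direction-finding subproblem.

### 1.1 First-order methods

In the steepest descent method of Fliege and Svaiter [9], the dual is a quadratic problem over the unit simplex. The iterations are cheap, but both ill-conditioning and imbalances among the objectives slow them down. Chen, Tang and Yang [5] showed that scaling each objective separately removes the effect of imbalances. Their linear rates, with and without acceleration, still depend on the largest individual condition number.

### 1.2 Second-order methods

The Newton method of Fliege et al. [8] and the BFGS method of Prudente and Souza [14] converge superlinearly for strongly convex objectives. They need $m$ matrices and a quadratically constrained subproblem. Ansary and Panda [1] recovered the cheap dual by using one matrix, and Lapucci and Mansueto [13] proved R-linear convergence for a limited memory method of this kind.

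BBDMO_VM [4] combines one matrix $B_k$ with Barzilai-Borwein scaling. Suppose that $aI\preceq B_k\preceq bI$ with $a>0$, and that $F_i$ is $L_i^k$-smooth and $\mu_i^k$-strongly convex relative to $B_k$, with $\mu_i^k\ge\delta_i>0$. The main theorem of [4], Theorem 5.3, states that
$$u^\delta(x^{k+1})\le\Big(1-2\gamma\sigma(1-\sigma)\min_i\frac{\mu_i^k\delta_i^2}{(L_i^k)^3}\Big)u^\delta(x^k).\tag{1}$$
Here $u^\delta$ is the merit function recalled in Section 2, and $\gamma,\sigma$ are line search parameters. Theorem 5.4 of [4] also allows linear objectives. Superlinear convergence is left there as a question.

The superlinear results we know for a single matrix rest on hypotheses about the generated matrices. Chen, Li and Yang [3] assume the Dennis–Moré condition and give up monotonicity. Chen and Yang [6, Theorem 3.1] treat a composite version of BBDMO_VM, assuming both the Dennis–Moré condition and eventual acceptance of the unit step. Yang, Deng and Tang [18] state a superlinear rate for an unscaled monotone method, assuming strong convexity and uniformly bounded metrics; Remark 3.2 gives an obstruction for such methods. This leaves the following question: can a monotone method with one matrix be proved superlinear from hypotheses on the problem alone?

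Our contributions are as follows.

- For BBDMO_VM with the BFGS trade-off metric, we prove linear convergence without assuming bounds on $B_k$ (Theorem 3.1). At a limit with a unique, positive multiplier, we prove two-step superlinear convergence (Theorem 3.2). The Dennis–Moré condition and the occurrence of unit steps are derived in the proof. Positivity is unnecessary if the weights are normalized.
- Uniqueness cannot be dropped. On three quadratics in the plane, BBDMO_VM can converge exactly linearly (Proposition 3.1).
- We give a stabilized method that converges Q-superlinearly without either condition on the multipliers (Theorem 5.3). Consider both problem classes of [4, Theorems 5.3 and 5.4], with locally Lipschitz Hessians. On them the method replaces (1) by
$$\sum_{k\ge0}\frac{u^\delta(x^{k+1})}{u^\delta(x^k)}<\infty,\qquad u^\delta(x^k)\le(C/k)^k\,u^\delta(x^0),$$
from every initial point and matrix (Theorem 5.4).

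We use the trace–determinant function of Byrd and Nocedal [2]. Rates of the form $(C/k)^{k/2}$, obtained through the arithmetic–geometric mean inequality, are known for scalar BFGS [12, 15]. The additional difficulties here are that the Hessian being learned depends on the iteration, and that all objectives must decrease.

Section 2 collects three lemmas. Section 3 analyzes BBDMO_VM. Section 4 describes the stabilized method, Section 5 proves its convergence, and Section 6 concludes.

## 2 Preliminaries

Let $[m]=\{1,\dots,m\}$, let $\Delta_m$ be the unit simplex, and let $JF$ be the Jacobian of $F$. We write $\|x\|_B^2=\langle x,Bx\rangle$ and $F_\lambda=\sum_i\lambda_iF_i$. Order relations and quotients of vectors are componentwise.

The letter $C$ denotes a positive constant, independent of $k$, which may change from line to line. The symbols $O$, $o$ and $\asymp$ refer to $k\to\infty$. When a limit $x^*$ is under discussion, $e_k=\|x^k-x^*\|$. As in [4], we consider runs that produce infinitely many noncritical points.

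For $\alpha\succ0$, the merit function is
$$u^\alpha(x)=\sup_y\min_{i\in[m]}\frac{F_i(x)-F_i(y)}{\alpha_i},\qquad u:=u^{(1,\dots,1)}.$$
The supremum may be restricted to $F(y)\preceq F(x)$. Hence $u^\alpha$ is nonincreasing in $\alpha$, and any two such functions agree up to constant factors. They vanish exactly at weakly Pareto solutions.

A point $x^*$ is Pareto critical if its multiplier set
$$\Lambda^*=\{\lambda\in\Delta_m:\nabla F_\lambda(x^*)=0\}$$
is nonempty. Weakly Pareto solutions are critical, and critical points of strictly convex objectives are Pareto solutions [8, Theorem 3.1]. At a critical point, Hoffman's bound for linear systems [11] gives $C_H>0$ with
$$\operatorname{dist}(\lambda,\Lambda^*)\le C_H\|\nabla F_\lambda(x^*)\|\qquad\text{for all }\lambda\in\Delta_m.\tag{2}$$

**Definition 2.1** A Pareto critical point $x^*$ is *regular* if the Hessians $\nabla^2F_i$ exist and are Lipschitz near $x^*$, and $\nabla^2F_\lambda(x^*)\succ0$ for all $\lambda\in\Lambda^*$.

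**Lemma 2.1** *Let $x^*$ be regular. For all $x$ near $x^*$ with $F(x^*)\preceq F(x)$, and all $\lambda\in\Delta_m$,*
$$\|x-x^*\|+\operatorname{dist}(\lambda,\Lambda^*)\le C\|\nabla F_\lambda(x)\|.$$

*Proof* By compactness, there are $\varepsilon,\mu>0$ and a ball about $x^*$ on which $F_\lambda$ is $\mu$-strongly convex whenever $\operatorname{dist}(\lambda,\Lambda^*)\le\varepsilon$. For such $\lambda$,
$$0\ge F_\lambda(x^*)-F_\lambda(x)\ge-\|\nabla F_\lambda(x)\|\,\|x-x^*\|+\tfrac\mu2\|x-x^*\|^2.$$
For the other $\lambda$, (2) gives $\|\nabla F_\lambda(x)\|\ge\varepsilon/(2C_H)$ on a smaller ball. In both cases $\|x-x^*\|\le C\|\nabla F_\lambda(x)\|$. The bound on the distance follows from (2) and $\|\nabla F_\lambda(x^*)\|\le\|\nabla F_\lambda(x)\|+C\|x-x^*\|$. ∎

Pareto solutions are generally not isolated. The next lemma shows that an approximate Newton step nevertheless points at the particular solution to which the iterates converge.

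**Lemma 2.2** *Let $x^*$ be regular, $\lambda^*\in\Lambda^*$ and $H=\nabla^2F_{\lambda^*}(x^*)$. Let $x^k\to x^*$ with $F(x^*)\preceq F(x^k)$. Suppose that $\pi^k\in\Delta_m$, $p^k\in\mathbb R^n$, $b^k\in\mathbb R^m$ and $\xi_k>0$ satisfy*

(a) $\|p^k\|=O(e_k)$ *and* $e_k+\|\pi^k-\lambda^*\|=O(\xi_k)$;

(b) $\|\nabla F_{\pi^k}(x^k)+Hp^k\|+\|b^k\|=O(\xi_ke_k)$;

(c) $\langle\pi^k-\lambda,\,JF(x^k)p^k+b^k\rangle\ge0$ *for all* $\lambda\in\Delta_m$.

*Then $\|x^k+p^k-x^*\|=O(\xi_ke_k)$.*

*Proof* We drop the index $k$. Put $v=x-x^*$ and $g=\nabla F_\pi(x^*)$. By (a), $\nabla F_\pi(x)=g+Hv+O(\xi e)$, so (b) gives
$$H(v+p)=-g+O(\xi e).\tag{3}$$
It suffices to prove $\|g\|=O(\xi e)$. Let $\hat\lambda$ be the projection of $\pi$ onto $\Lambda^*$, and let $\delta=\pi-\hat\lambda$. Then $g=JF(x^*)^T\delta$ and $\|\delta\|\le C_H\|g\|$.

Let $a=JF(x^*)v$. Since $F(x^*)\preceq F(x)$, we have $a_i\ge-Ce^2$ for all $i$. Fix $\lambda^\circ\in\Lambda^*$ whose support $\mathcal I$ contains the supports of all multipliers. From $\langle\lambda^\circ,a\rangle=0$ we obtain $|a_i|\le Ce^2$ for $i\in\mathcal I$. For $i\notin\mathcal I$ we have $\delta_i=\pi_i\ge0$. Therefore
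$$\langle g,v\rangle=\langle\delta,a\rangle\ge-C\|\delta\|e^2.$$
Condition (c) with $\lambda=\hat\lambda$ gives
$$\langle g,p\rangle=\langle\delta,JF(x^*)p\rangle\ge-\|\delta\|\,(\|b\|+Ce\|p\|).$$
Adding these inequalities yields $\langle g,v+p\rangle\ge-C\xi e\|g\|$. On the other hand, (3) gives $\langle g,v+p\rangle\le-\|g\|_{H^{-1}}^2+C\xi e\|g\|$. Hence $\|g\|=O(\xi e)$. ∎

For $B\succ0$ and $\langle s,y\rangle>0$, define
$$\operatorname{BFGS}(B,s,y)=B-\frac{Bss^TB}{\langle s,Bs\rangle}+\frac{yy^T}{\langle s,y\rangle},\qquad\psi(B)=\operatorname{tr}B-\ln\det B-n,$$
$$q(s,y)=\frac{\langle s,y\rangle}{\|s\|^2},\qquad r(s,y)=\frac{\|y\|^2}{\langle s,y\rangle},\qquad\omega(s,y)=r(s,y)-1-\ln q(s,y).$$
The update is positive definite. The function $\psi$ is nonnegative, and a bound on $\psi(B)$ bounds both $B$ and $B^{-1}$. The following lemma is essentially due to Byrd and Nocedal [2].

**Lemma 2.3**

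(i) $\psi(\operatorname{BFGS}(B,s,y))=\psi(B)+\omega(s,y)-\omega(s,Bs)$.

(ii) $\omega\ge0$ *and* $\max\{r,r/q\}\le2\exp(\omega)$.

(iii) *On a family of pairs where $\omega$ or $|\ln q|$ is bounded, $\omega(s,y)$ and $\|y-s\|^2/\|s\|^2$ agree up to constant factors.*

(iv) *Let $B_{k+1}=\operatorname{BFGS}(B_k,s^k,y^k)$ if $\langle s^k,y^k\rangle>0$, and $B_{k+1}=B_k$ otherwise. Suppose that $H\succ0$ and $\sum_k\|y^k-Hs^k\|^2/\|s^k\|^2<\infty$. Then $B_k$ and $B_k^{-1}$ are bounded, and $\sum_k\|(B_k-H)s^k\|^2/\|s^k\|^2<\infty$.*

*Proof* The update adds $r(s,y)-r(s,Bs)$ to the trace and multiplies the determinant by $q(s,y)/q(s,Bs)$. This is (i).

Normalize $\|s\|=1$ and write $y=qs+y^\perp$ with $y^\perp\perp s$. Then
$$\omega=(q-1-\ln q)+\|y^\perp\|^2/q,\qquad\|y-s\|^2=(q-1)^2+\|y^\perp\|^2.$$
This gives $\omega\ge0$ and (iii). Also $\exp(\omega)=\exp(r-1)/q$, where $q\le r$ and $\exp(r-1)\ge\max\{r,r^2/2\}$. This gives (ii).

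For (iv), change variables so that $H=I$. Then $q(s^k,y^k)\to1$, so only finitely many updates are skipped. By (iii), the remaining $\omega(s^k,y^k)$ are summable. Summing (i) bounds $\psi(B_k)$ and $\sum_k\omega(s^k,B_ks^k)$. Now apply (iii) again. ∎

## 3 BBDMO_VM with the trade-off of quasi-Newton approximation

In this section, every $F_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

### 3.1 The method

We recall the method of [4]. Choose $x^{-1}\ne x^0$, $B_0\succ0$, $\sigma,\gamma\in(0,1)$ and $0<\alpha_{\min}\le\alpha_{\max}<\infty$. Write $s^k=x^{k+1}-x^k$ and $y_i^k=\nabla F_i(x^{k+1})-\nabla F_i(x^k)$.

At iteration $k$, let $\alpha_i^k$ be the projection of $\langle s^{k-1},y_i^{k-1}\rangle/\|s^{k-1}\|_{B_k}^2$ onto $[\alpha_{\min},\alpha_{\max}]$, and let
$$d^k=\arg\min_d\max_{i\in[m]}\Big\{\frac{\langle\nabla F_i(x^k),d\rangle}{\alpha_i^k}+\frac12\|d\|_{B_k}^2\Big\}.$$
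The direction and a dual solution $\lambda^k\in\Delta_m$ are characterized by
$$B_kd^k=-\nabla F_{\lambda^k/\alpha^k}(x^k),\qquad\langle\nabla F_i(x^k),d^k\rangle\le-\alpha_i^k\|d^k\|_{B_k}^2,\tag{4}$$
with equality whenever $\lambda_i^k>0$. Then $x^{k+1}=x^k+t_kd^k$, where $t_k$ is the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ with
$$F(x^k+td^k)\preceq F(x^k)+\sigma t\,JF(x^k)d^k.$$

Put
$$\rho_k=\sum_i\frac{\lambda_i^k}{\alpha_i^k},\qquad\pi^k=\frac{\lambda^k/\alpha^k}{\rho_k}\in\Delta_m,\qquad g^k=\nabla F_{\pi^k}(x^k).$$
Then $B_kd^k=-\rho_kg^k$ and $1/\rho_k=\langle\pi^k,\alpha^k\rangle\in[\alpha_{\min},\alpha_{\max}]$. The metric is updated by
$$B_{k+1}=\operatorname{BFGS}(B_k,s^k,y^k),\qquad y^k=c_k\sum_i\pi_i^ky_i^k,$$
with one of the rules
$$\text{(U)}\quad c_k=\rho_k,\qquad\qquad\text{(N)}\quad c_k=1.$$
Rule (U) builds $B_{k+1}$ from the weights $\lambda^k/\alpha^k$, as prescribed in [4, Section 6.1]. Rule (N) normalizes these weights. The formula printed in [4, Section 6.2] delays the weights by one further index, and we do not analyze that delay.

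### 3.2 Linear convergence

The first step follows the use of $\psi$ in [2, 14].

**Theorem 3.1** *Under either rule, $x^k$ converges to a Pareto solution $x^*$, and $e_k\le2\sqrt{L/\mu}\,\beta^ke_0$. The constant $\beta\in(0,1)$ depends only on $\mu$, $L$, $B_0$ and the parameters of the method.*

*Proof* Let $q_k,r_k,\omega_k$ be the values of $q,r,\omega$ at $(s^k,B_ks^k)$, and let $\chi_k=\max\{r_k,r_k/q_k\}$. By smoothness and (4), every $t\le2(1-\sigma)\alpha_{\min}q_k/L$ passes the line search. Thus $t_k\ge\min\{1,q_k\}/C$. Since $\|d^k\|_{B_k}^2=\rho_k^2\|g^k\|^2/r_k$, we get
$$F_i(x^k)-F_i(x^{k+1})\ge\sigma\alpha_{\min}t_k\|d^k\|_{B_k}^2\ge\frac{\|g^k\|^2}{C\chi_k},\qquad i\in[m].\tag{5}$$
Moreover, $u(x^k)\le F_{\pi^k}(x^k)-\min F_{\pi^k}\le\|g^k\|^2/(2\mu)$. With Lemma 2.3(ii), this yields
$$u(x^{k+1})\le\big(1-C^{-1}\exp(-\omega_k)\big)u(x^k).$$

The numbers $\omega(s^k,y^k)$ are bounded, because $\langle s^k,y^k\rangle\ge c_k\mu\|s^k\|^2$ and $\|y^k\|\le c_kL\|s^k\|$. Lemma 2.3(i) therefore gives
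$$\sum_{j<k}\omega_j\le\psi(B_0)+Ck.\tag{6}$$
By Jensen's inequality, $\sum_{j<k}\exp(-\omega_j)\ge k\exp(-\psi(B_0)-C)$. Hence $u(x^k)\le\beta^{2k}u(x^0)$ for some $\beta\in(0,1)$ as in the statement.

The iterates are bounded. Let $x^*$ be an accumulation point. Then $F(x^*)\preceq F(x^k)$ for all $k$, so $u(x^*)=0$ and $x^*$ is a Pareto solution. Finally,
$$\frac\mu8e_k^2\le u(x^k)\le\frac L2e_k^2.\tag{7}$$
For the lower bound, take $y=(x^k+x^*)/2$ in the definition of $u$. For the upper bound, use $u(x^k)\le F_\lambda(x^k)-F_\lambda(x^*)$ with $\lambda\in\Lambda^*$. The theorem follows from (7). ∎

### 3.3 Superlinear convergence

We require the truncation interval to be wide enough:
$$\alpha_{\min}\le\mu/L,\qquad\alpha_{\max}\ge L/\mu.\tag{8}$$

**Theorem 3.2** *Assume (8) and $\sigma<1/2$. Suppose that the Hessians are Lipschitz near the limit $x^*$ and that $\Lambda^*=\{\lambda^*\}$. Under rule* (U)*, suppose also that $\lambda^*\succ0$. Then:*

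(i) *$B_k$ and $B_k^{-1}$ are bounded.*

(ii) *For all large $k$, at least one of $t_k$ and $t_{k+1}$ equals $1$.*

(iii) *$A:=\sum_k(e_{k+2}/e_k)^2$ is finite. For $k\ge2$ and $N=\lfloor k/2\rfloor$,*
$$e_k\le(A/N)^{N/2}\max\{e_0,e_1\}\le(C/k)^{k/4}.$$

*Proof* For $k\ge1$, put
$$h_i^k=\frac{\langle s^{k-1},y_i^{k-1}\rangle}{\sum_j\pi_j^{k-1}\langle s^{k-1},y_j^{k-1}\rangle}.$$
Then $\langle\pi^{k-1},h^k\rangle=1$, and $h_i^k\in[\alpha_{\min},\alpha_{\max}]$ by (8). Since $B_ks^{k-1}=y^{k-1}$, the parameter $\alpha_i^k$ is the projection of $h_i^k/c_{k-1}$ onto this interval.

A linear change of variables, applied also to $B_0$, leaves $h^k,\alpha^k,\lambda^k,t_k$ unchanged. We may thus assume $\nabla^2F_{\lambda^*}(x^*)=I$. The estimates in the proof of Theorem 3.1 hold in the new variables, with other constants. In particular, $e_{k+1}=O(e_k)$ by (7). Define
$$\epsilon_k=e_k+\|\pi^k-\lambda^*\|,\qquad S_k=1+\sum_{j\le k}\epsilon_j,\qquad\tilde\omega_k=\omega(s^k,B_ks^k/c_k).$$

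*Step 1: the scale of the metric.* We claim that
$$|\rho_k-c_k|=O(\epsilon_k+\epsilon_{k-1}),\qquad\sum_{j=1}^k|c_j-c_{j-1}|=O(S_k),\tag{9}$$
and that
$$\alpha^k-h^k/c_{k-1}\to0\quad\text{if }S_k\text{ is bounded}.\tag{10}$$
Under (N), we have $\alpha^k=h^k$ and $1/\rho_k=1+\langle\pi^k-\pi^{k-1},h^k\rangle$, so both claims hold.

Under (U), put $\tau_k=1/c_k=\langle\pi^k,\alpha^k\rangle$ and $\tau_k'=\langle\pi^{k-1},\alpha^k\rangle$. Each $\alpha_i^k$ lies between $h_i^k$ and $\tau_{k-1}h_i^k$. Hence $\tau_k'$ lies between $1$ and $\tau_{k-1}$, and
$$\sum_i\pi_i^{k-1}|\alpha_i^k-\tau_{k-1}h_i^k|=|\tau_k'-\tau_{k-1}|=|\tau_{k-1}-1|-|\tau_k'-1|.\tag{11}$$
Since $|\tau_k-\tau_k'|=O(\epsilon_k+\epsilon_{k-1})$, telescoping shows that the quantities (11), summed up to index $k$, total $O(S_k)$. This proves (9). If $S_k$ is bounded, then (11) tends to zero and $\pi^k\to\lambda^*\succ0$. This proves (10).

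*Step 2: the weights control the metric.* Taylor's formula gives $y^k=c_ks^k+O(\epsilon_k\|s^k\|)$. Consequently,
$$B_{k+1}=\Big(B_k-\frac{B_ks^k(s^k)^TB_k}{\langle s^k,B_ks^k\rangle}\Big)+c_k\frac{s^k(s^k)^T}{\|s^k\|^2}+O(\epsilon_k).$$
The matrix in parentheses lies between $0$ and $B_k$ and annihilates $s^k$. Thus $\|B_{k+1}\|\le\max\{\|B_k\|,c_k\}+O(\epsilon_k)$, and $\|B_k\|=O(S_k)$.

By Lemma 2.3(i) and (iii), and by the definition of $\psi$,
$$\psi(B_{k+1}/c_k)=\psi(B_k/c_k)-\tilde\omega_k+O(\epsilon_k^2),$$
$$\psi(B_{k+1}/c_{k+1})=\psi(B_{k+1}/c_k)+O\big((1+\|B_{k+1}\|)\,|c_{k+1}-c_k|\big).$$
Summing these relations and using (9), we obtain
$$\psi(B_k/c_k)+\sum_{j<k}\tilde\omega_j=O(S_k^2).\tag{12}$$

*Step 3: the metric controls the weights.* Lemma 2.1, (5) and (7) give
$$\epsilon_k^2=O(\|g^k\|^2),\qquad\|g^k\|^2\le C\chi_ku(x^k)=O(\chi_ke_k^2).\tag{13}$$
Apply Lemma 2.3(ii) to $B_k$ and to $B_k/c_k$. This gives $\chi_k=O(\exp\min\{\omega_k,\tilde\omega_k\})$, and so
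$$\epsilon_k=O\Big(\beta^k\exp\big(\tfrac12\min\{\omega_k,\tilde\omega_k\}\big)\Big).\tag{14}$$
Use (14) when $\omega_k\le k\ln(1/\beta)$, and the boundedness of $\epsilon_k$ otherwise. We get $\epsilon_k=O(\beta^{k/2}+\omega_k/k)$.

By (6), each block $2^l\le j<2^{l+1}$ contributes $O(1)$ to $\sum_j\omega_j/j$. Hence $S_k=O(\ln k)$, and (12) yields $\tilde\omega_k=O(\ln^2k)$. Returning to (14), we find $\epsilon_k=O(\beta^{k/2})$.

Thus $S_k$ is bounded. Now (12) proves (i) and $\sum_k\tilde\omega_k<\infty$. By Lemma 2.3(iii), the numbers
$$\xi_k=\beta^{k/2}+\frac{\|(B_k/c_k-I)d^k\|}{\|d^k\|}$$
are square summable.

*Step 4: the full step.* By (i) and (13), $\|d^k\|=O(e_k)$. By (9),
$$g^k+d^k=(I-B_k/\rho_k)d^k=O(\xi_ke_k).$$
Put $b^k=\|d^k\|_{B_k}^2\alpha^k=O(e_k^2)$. By (4), the vector $JF(x^k)d^k+b^k$ is nonpositive and orthogonal to $\pi^k$. Lemma 2.2 therefore applies and gives
$$\|x^k+d^k-x^*\|=O(\xi_ke_k).\tag{15}$$

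*Step 5: a rejected unit step is followed by an accepted one.* Let $k\to\infty$ along indices with $t_k<1$, so that $t_k\le\gamma$. By (15),
$$x^{k+1}-x^*=(1-t_k)(x^k-x^*)+o(e_k).$$
Applying (15) also at $k+1$, we see that the angle between $d:=d^{k+1}$ and $s^k$ tends to zero. With $H_i=\nabla^2F_i(x^*)$, it follows that
$$h_i^{k+1}=\frac{\langle s^k,H_is^k\rangle}{\|s^k\|^2}+o(1)=\frac{\langle d,H_id\rangle}{\|d\|^2}+o(1).$$
Moreover, $\|d\|_{B_{k+1}}^2=(c_k+o(1))\|d\|^2$, since $\xi_{k+1}\to0$ and $c_{k+1}-c_k\to0$. Hence (4) and (10) give
$$\langle\nabla F_i(x^{k+1}),d\rangle\le-\langle d,H_id\rangle+o(\|d\|^2).$$
Taylor's formula now shows, for every $i$, that
$$F_i(x^{k+1}+d)-F_i(x^{k+1})-\sigma\langle\nabla F_i(x^{k+1}),d\rangle\le-\big(\tfrac12-\sigma\big)\langle d,H_id\rangle+o(\|d\|^2).$$
The right side is eventually negative, which proves (ii).

By (ii), (15) and $e_{k+1}=O(e_k)$, we have $e_{k+2}=O((\xi_k+\xi_{k+1})e_k)$. Thus $A<\infty$. The arithmetic–geometric mean inequality, applied to the $N$ squared ratios $(e_k/e_{k-2})^2,(e_{k-2}/e_{k-4})^2,\dots$, gives (iii). ∎

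**Remark 3.1** For $m=2$, the multiplier is unique unless $x^*$ minimizes both objectives. It is positive unless $x^*$ minimizes one of them.

### 3.4 Limits of superlinear convergence

**Proposition 3.1** *For each of the rules* (U) *and* (N)*, there are three strongly convex quadratics on $\mathbb R^2$ with the following property. For all parameters satisfying (8) and $\sigma\le2/5$, some run of BBDMO_VM has $e_k\asymp4^{-k}$ under* (U)*, and $e_k\asymp10^{-k}$ under* (N)*.*

*Proof* For $a,b,c>0$, put
$$Q(a,b,c)=\begin{pmatrix}b+c&-c\\-c&a+c\end{pmatrix}\succ0,\qquad R=\begin{pmatrix}0&-1\\1&-1\end{pmatrix},\qquad v=\begin{pmatrix}1\\0\end{pmatrix}.$$
Then $R^3=I$ and $R^TQ(a,b,c)R=Q(b,c,a)$. Let $F_i(x)=\frac12\langle x,A_ix\rangle$, where
$$A_1=Q(a,b,c),\qquad A_2=Q(b,c,a),\qquad A_3=Q(c,a,b).$$
The only critical point is $x^*=0$, and $\Lambda^*=\Delta_3$. For $P=Q(b,c,b)$, a direct computation gives
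$$\operatorname{BFGS}(P,v,A_1v)=Q(b,b,c)=R^{-T}PR^{-1}.\tag{16}$$

Let $D=1+\zeta+\zeta^2$ and $x^0=(1+\zeta,\zeta)/D$, with $\zeta$ chosen below. Then $x^0-v=\zeta Rx^0$. Take $s^{-1}$ parallel to $(1,1)$, so that $Rs^{-1}$ is parallel to $v$. We have
$$A_1x^0=\frac{(c+(1+\zeta)b,\ \zeta a-c)}D,\qquad Pv=(b+c,\,-b),$$
$$w:=\big(\langle A_ix^0,v\rangle\big)_i=\frac{(c+(1+\zeta)b,\ a+(1+\zeta)c,\ b+(1+\zeta)a)}D.$$
The quadratic forms of $A_1,A_2,A_3$ take the values $(a+b,b+c,c+a)$ at $(1,1)$, and $(b+c,c+a,a+b)$ at $v$. The form of $P$ equals $b+c$ at both vectors.

By (4), we get $d^0=-v$, $\lambda^0=(1,0,0)$ and $t_0=1$ provided that
$$A_1x^0=\alpha_1^0B_0v,\qquad w_i>\alpha_i^0\|v\|_{B_0}^2\ \ (i=2,3),\qquad\tfrac12\|v\|_{A_i}^2\le(1-\sigma)w_i\ \ (i=1,2,3).\tag{17}$$

*Rule* (U). Take $\zeta=-1/4$, $(a,b,c)=(23,12,4)$ and $B_0=P/\alpha_{\max}$. Then every $\alpha_i^0$ equals $\alpha_{\max}$. Also $A_1x^0=Pv=(16,-12)$ and $w=(16,32,36)$. The values $\|v\|_{A_i}^2$ are $16,27,35$, so (17) holds.

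*Rule* (N). Take $\zeta=-0.1$, $b=1$, $c=0.91a+0.01$ and $B_0=P$, where $a\in(0.92,0.93)$ solves
$$(1.01a+0.01)(0.91a+1.01)=0.91(a+1).$$
Such a root exists by a change of sign. The forms of $P$ and $A_2$ agree at $(1,1)$, so (8) gives $\alpha^0=(a+1,1+c,c+a)/(1+c)$. The definitions of $c$ and $a$ are the two components of the first condition in (17). The second condition reads $a>0.91+0.01c$ and $1>0.91c+0.01a$; both hold because $c<1$. The pairwise sums of $a,b,c$ lie in $(1.76,1.93)$. Hence $w_i>1.76$, and the third condition holds.

In both cases, (16) shows that $x^1=\zeta Rx^0$, that $s^0$ is parallel to $Rs^{-1}$, and that $B_1=R^{-T}B_0R^{-1}$. The change of variables $R$ only permutes the objectives. Multiplying the current point by $\zeta$ multiplies the step by $\zeta$ and leaves the update unchanged. By induction, $x^k=\zeta^kR^kx^0$. ∎

**Remark 3.2** Scaling is also essential; compare [3, Example 2]. Take $F_1=\frac12\|x\|^2$ and $F_2=5\|x-v\|^2$ with $v=(1,0)$. Consider monotone steps along the unscaled direction ($\alpha_i^k\equiv1$), with $B_k$ and $B_k^{-1}$ bounded. Suppose that $x^k\to\tau v$ with $0<\tau\le1/2$. Every Pareto solution dominating $(0.3,0.1)$ has this form.

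Then $d^k\to0$, while neither gradient tends to zero. So both dual variables are eventually positive, and (4) gives $\langle\nabla F_2(x^k),s^k\rangle=\langle\nabla F_{\lambda^*}(x^k),s^k\rangle$. Since $\lambda_2^*\le1/11$, we have $\nabla^2F_{\lambda^*}\preceq2I$. Hence
$$0\ge F_2(x^{k+1})-F_2(x^k)\ge-2e_k\|s^k\|+5\|s^k\|^2,$$
and $e_{k+1}\ge\frac35e_k$ for all large $k$.

## 4 SVMMO: Stabilized variable metric method for MOPs

From now on we assume only that $\nabla F_i$ is $L_i$-Lipschitz. Section 3 points to two obstacles: the weights may cycle, and an accurate step may fail to decrease some objective.

For the first, we add a proximal term to the dual problem. This idea comes from stabilized SQP, due to Wright [17], whose local quasi-Newton theory was given by Fernández [7]. For the second, we correct the trial point, in the spirit of Fletcher's second-order correction [10].

The correction uses the shifted subproblem of Tanabe et al. [16], with the scaling and backtracking of [5]:
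$$T_\alpha(z;x)=\arg\min_w\Big\{\max_{i\in[m]}\frac{F_i(z)-F_i(x)+\langle\nabla F_i(z),w-z\rangle}{\alpha_i}+\frac12\|w-z\|^2\Big\}.\tag{18}$$
By duality, $T_\alpha(z;x)=z-\nabla F_{\lambda/\alpha}(z)$, where $\lambda$ minimizes
$$\tfrac12\|\nabla F_{\lambda/\alpha}(z)\|^2-F_{\lambda/\alpha}(z)+F_{\lambda/\alpha}(x)$$
over $\Delta_m$. The backtracking test at $T=T_\alpha(z;x)$ is
$$F_i(T)\le F_i(z)+\langle\nabla F_i(z),T-z\rangle+\frac{\alpha_i}2\|T-z\|^2.\tag{19}$$
Progress is measured by $\phi_k(w)=\max_i\,(F_i(w)-F_i(x^k))/\alpha_i^k$.

**Algorithm 1 (SVMMO)**

*Data:* $x^0\in\mathbb R^n$, $B_0\succ0$, $\nu^{-1}\in\Delta_m$, $\alpha=\alpha^{\rm init}\succ0$, $\sigma\in(0,1)$. For $k=0,1,\dots$:

1. Compute $\theta_k=\min_{\lambda\in\Delta_m}\|\nabla F_\lambda(x^k)\|$. Stop if $\theta_k=0$.
2. Compute the weights for the metric and for the step:
$$\nu^k=\arg\min_{\lambda\in\Delta_m}\ \|\nabla F_\lambda(x^k)\|^2+\theta_k\|\lambda-\nu^{k-1}\|^2,$$
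$$\pi^k=\arg\min_{\lambda\in\Delta_m}\ \|\nabla F_\lambda(x^k)\|_{B_k^{-1}}^2+\theta_k\|\lambda-\nu^k\|^2.$$
3. Put $p^k=-B_k^{-1}\nabla F_{\pi^k}(x^k)$, $s^k=\min\{1,\sqrt{\theta_k}/\|p^k\|\}\,p^k$ and $z^k=x^k+s^k$.
4. While (19), with $x=x^k$, fails for some $i$ and some $z\in\{x^k,z^k\}$, double that $\alpha_i$. Then put $\alpha^k=\alpha$, $\bar x^k=T_\alpha(x^k;x^k)$ and $\hat x^k=T_\alpha(z^k;x^k)$.
5. Put $x^{k+1}=\hat x^k$ if $\phi_k(\hat x^k)\le\sigma\phi_k(\bar x^k)$, and $x^{k+1}=\bar x^k$ otherwise.
6. Put $y^k=\nabla F_{\nu^k}(z^k)-\nabla F_{\nu^k}(x^k)$. Let $B_{k+1}=\operatorname{BFGS}(B_k,s^k,y^k)$ if $\langle s^k,y^k\rangle>0$, and $B_{k+1}=B_k$ otherwise.

The test (19) holds once $\alpha_i\ge L_i$. The whole run therefore contains finitely many doublings, and
$$\alpha_i^{\rm init}\le\alpha_i^k\le\alpha_i^{k+1}\le\max\{\alpha_i^{\rm init},2L_i\}.\tag{20}$$

**Remark 4.1** Only $B_k^{-1}$ has to be stored. Apart from the doublings, an iteration uses two Jacobians, $O(mn^2+m^2n)$ arithmetic operations and five quadratic problems over $\Delta_m$.

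**Lemma 4.1** *Let $K=1+\max_iL_i/\alpha_i^{\rm init}$. For $(z,T)=(x^k,\bar x^k)$ or $(z^k,\hat x^k)$, and all $w$,*
$$\phi_k(T)+\tfrac12\|w-T\|^2\le\phi_k(w)+\tfrac K2\|w-z\|^2.\tag{21}$$
*Moreover,*
$$\phi_k(x^{k+1})\le\sigma\phi_k(\bar x^k)\le-\tfrac\sigma2\|\bar x^k-x^k\|^2\le-\theta_k^2/C.\tag{22}$$

*Proof* Let $M$ be the objective of (18), which is $1$-strongly convex. By (19),
$$\phi_k(T)\le M(T)\le M(w)-\tfrac12\|w-T\|^2.$$
Smoothness gives $M(w)\le\phi_k(w)+\frac K2\|w-z\|^2$, and (21) follows.

For $z=x^k$, duality gives $M(\bar x^k)=-\frac12\|\bar x^k-x^k\|^2$. It also gives $\|\bar x^k-x^k\|=\|\nabla F_{\lambda/\alpha^k}(x^k)\|\ge\theta_k/\max_i\alpha_i^k$. Together with step 5 and (20), this proves (22). ∎

## 5 Convergence analysis

Throughout this section, $\{x^k\}$ is generated by Algorithm 1.

### 5.1 Global convergence

**Theorem 5.1** *Every objective decreases at every iteration. If $x^*$ is an accumulation point, then $x^*$ is Pareto critical, $\theta_k\to0$ and $\|x^{k+1}-x^k\|\to0$.*

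*Proof* By (22), $F(x^k)$ decreases, so it converges to $F(x^*)$. Hence $\phi_k(x^{k+1})\to0$ and $\theta_k\to0$. The function $x\mapsto\min_{\lambda\in\Delta_m}\|\nabla F_\lambda(x)\|$ is continuous, so $x^*$ is critical. Taking $w=x^k$ in (21) gives
$$\|x^{k+1}-x^k\|^2\le K\theta_k-2\phi_k(x^{k+1})\to0.\qquad∎$$

### 5.2 Strong convergence

**Theorem 5.2** *If $x^*$ is a regular accumulation point, then $x^k\to x^*$. Moreover, $\theta_k\asymp e_k$, and $e_k=O(\beta^k)$ for some $\beta\in(0,1)$.*

*Proof* Fix $\lambda\in\Lambda^*$ and let $f=F_\lambda$. Then $x^*$ is a strict local minimizer of $f$, and $f(x^k)\to f(x^*)$.

Suppose that $x^k\not\to x^*$. Since the steps tend to zero, for every small $\varepsilon$ the sequence has an accumulation point $\tilde x$ with $\varepsilon/2\le\|\tilde x-x^*\|\le\varepsilon$. Then $f(\tilde x)=f(x^*)$, a contradiction.

Lemma 2.1 gives $e_k=O(\theta_k)$, and conversely $\theta_k\le\|\nabla f(x^k)\|=O(e_k)$. Also $f(x^k)-f(x^*)\asymp e_k^2$. By (22), this gap eventually contracts by a fixed factor at each iteration. ∎

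### 5.3 Superlinear convergence

We first show that the weights settle on one multiplier, however large $\Lambda^*$ may be.

**Proposition 5.1** *Under the hypothesis of Theorem 5.2, there is $\lambda^*\in\Lambda^*$ such that, with $H=\nabla^2F_{\lambda^*}(x^*)$:*

(i) $\|\nu^k-\lambda^*\|=O(\beta^{k/2})$.

(ii) *$B_k$ and $B_k^{-1}$ are bounded, and $\eta_k=\|(B_k-H)p^k\|/\|p^k\|$ is square summable.*

(iii) $\|p^k\|=O(e_k)$ *and* $\|\pi^k-\nu^k\|=O(\sqrt{e_k})$.

*Proof* (i) Let $D_k=\operatorname{dist}(\nu^k,\Lambda^*)\le\sqrt2$. Compare $\nu^k$ with the projection of $\nu^{k-1}$ onto $\Lambda^*$ in step 2. This gives
$$\|\nabla F_{\nu^k}(x^k)\|^2+\theta_k\|\nu^k-\nu^{k-1}\|^2\le Ce_k^2+\theta_kD_{k-1}^2.\tag{23}$$
The right side is $O(e_k)$, so $D_k^2=O(e_k)$ by Lemma 2.1. Dividing (23) by $\theta_k\asymp e_k$ then yields
$$\|\nu^k-\nu^{k-1}\|^2=O(e_k+e_{k-1})=O(\beta^k).$$
Hence $\nu^k$ converges at the stated rate. Its limit lies in $\Lambda^*$ because $D_k\to0$.

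(ii) By step 3, $\|z^k-x^*\|\le e_k+\sqrt{\theta_k}=O(\beta^{k/2})$. With (i), this gives $\|y^k-Hs^k\|=O(\beta^{k/2}\|s^k\|)$. Apply Lemma 2.3(iv), noting that $s^k$ is parallel to $p^k$.

(iii) Compare $\pi^k$ with the projection of $\nu^k$ onto $\Lambda^*$. By (ii),
$$\|p^k\|_{B_k}^2+\theta_k\|\pi^k-\nu^k\|^2\le Ce_k^2+\theta_kD_k^2=O(e_k^2).$$
Both bounds follow. ∎

**Theorem 5.3** *Suppose that $\{x^k\}$ has a regular accumulation point $x^*$. Then $x^{k+1}=\hat x^k$ for all large $k$, and $x^k\to x^*$ Q-superlinearly. More precisely,*
$$A:=\sum_{k\ge0}\Big(\frac{e_{k+1}}{e_k}\Big)^2<\infty,\qquad e_k\le(A/k)^{k/2}e_0\quad\text{for all }k\ge1.$$

*Proof* Put $\xi_k=\eta_k+\beta^{k/2}$, which is square summable. Since $\|p^k\|=O(\theta_k)$, we have $z^k=x^k+p^k$ for large $k$.

We check the conditions of Lemma 2.2 with $b^k=\theta_k(\nu^k-\pi^k)$. Condition (a) follows from Proposition 5.1. Condition (b) holds because $\|b^k\|=O(e_k^{3/2})$ and $\nabla F_{\pi^k}(x^k)+Hp^k=(H-B_k)p^k$. Condition (c) is the optimality condition for $\pi^k$. Hence
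$$\|z^k-x^*\|=O(\xi_ke_k).$$
Taking $w=x^*$ in (21), we obtain
$$\phi_k(\hat x^k)+\tfrac12\|\hat x^k-x^*\|^2\le\phi_k(x^*)+O(\xi_k^2e_k^2)\le\phi_k(x^{k+1})+O(\xi_k^2e_k^2).\tag{24}$$
The second inequality uses $F(x^*)\preceq F(x^{k+1})$.

Suppose that the test in step 5 fails at a large index $k$. Then $x^{k+1}=\bar x^k$. By (22), $\phi_k(\bar x^k)\le-e_k^2/C$. Since $\xi_k\to0$ and $\sigma<1$, (24) gives
$$\phi_k(\hat x^k)\le\phi_k(\bar x^k)+o(e_k^2)\le\sigma\phi_k(\bar x^k).$$
So the test succeeds, a contradiction.

Therefore $x^{k+1}=\hat x^k$ for large $k$, and (24) reduces to $e_{k+1}=O(\xi_ke_k)$. Thus $A<\infty$. By the arithmetic–geometric mean inequality,
$$(e_k/e_0)^2=\prod_{j<k}(e_{j+1}/e_j)^2\le(A/k)^k.\qquad∎$$

### 5.4 Strongly convex and linear objectives

We return to the problem classes of [4, Theorems 5.3 and 5.4]. Let $F_i$ be linear for $i\in\mathcal L$ and $\mu_i$-strongly convex for $i\notin\mathcal L$. The set $\mathcal L\subsetneq[m]$ may be empty. Put $\kappa=\max_{i\notin\mathcal L}L_i/\mu_i$.

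Choose $\alpha_i^{\rm init}=\alpha_{\min}>0$ for $i\in\mathcal L$, and $\alpha_i^{\rm init}\in[\mu_i,L_i]$ otherwise. One Barzilai-Borwein quotient supplies the latter values without knowledge of $\mu_i$ or $L_i$.

Let $G$ be the maximum of $\|\nabla F_i(x)\|/\mu_i$ over $i\notin\mathcal L$ and the compact set $\{x:F(x)\preceq F(x^0)\}$. If $\mathcal L\ne\emptyset$, let $\varrho$ be the distance from $0$ to the convex hull of the gradients of the linear objectives. It is positive because $x^0$ is noncritical. Put $c_{\mathcal L}=2G/\varrho$, and $c_{\mathcal L}=0$ if $\mathcal L=\emptyset$.

**Theorem 5.4** *In this setting, for every $x^0$ and $B_0\succ0$:*

(i) *For all $k\ge0$,*
$$u^{\alpha^{k+1}}(x^{k+1})\le\Big(1-\frac{\sigma(1-c_{\mathcal L}\alpha_{\min})}{2\kappa}\Big)u^{\alpha^k}(x^k).$$

(ii) *If the Hessians are locally Lipschitz, then $x^k$ converges Q-superlinearly to a Pareto solution. For every $\delta\succ0$,*
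$$A_\delta:=\sum_{k\ge0}\frac{u^\delta(x^{k+1})}{u^\delta(x^k)}<\infty,\qquad u^\delta(x^k)\le(A_\delta/k)^k\,u^\delta(x^0)\quad\text{for all }k\ge1.$$

*Proof* (i) Write $d=\bar x^k-x^k=-\nabla F_{\lambda/\alpha^k}(x^k)$, where $\lambda$ is a dual solution, and put $\ell=\sum_{i\in\mathcal L}\lambda_i$.

We bound $\ell$ as in [4]. The parameters of linear objectives are never doubled. Since $\lambda$ minimizes $\|\nabla F_{\lambda/\alpha^k}(x^k)\|$, we have $\|d\|\le G$. Hence $\varrho\ell/\alpha_{\min}\le\|d\|+G\le2G$ when $\mathcal L\ne\emptyset$. In all cases $\ell\le c_{\mathcal L}\alpha_{\min}$.

By (20), $F_{\lambda/\alpha^k}$ has convexity modulus at least $(1-\ell)/(2\kappa)$. Also $u^{\alpha^k}(x^k)\le F_{\lambda/\alpha^k}(x^k)-\inf F_{\lambda/\alpha^k}$. Therefore
$$\frac12\|d\|^2\ge\frac{1-\ell}{2\kappa}\,u^{\alpha^k}(x^k).$$
Finally, (20) and (22) give
$$u^{\alpha^{k+1}}(x^{k+1})\le u^{\alpha^k}(x^{k+1})\le u^{\alpha^k}(x^k)-\tfrac\sigma2\|d\|^2,$$
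and (i) follows.

(ii) The iterates are bounded, so they have a critical accumulation point $x^*$. No multiplier is supported in $\mathcal L$, since otherwise every point would be critical. Hence $F_\lambda$ is strongly convex for every $\lambda\in\Lambda^*$. Thus $x^*$ is regular, and it is a Pareto solution because it is the unique minimizer of $F_\lambda$. By (22),
$$\theta_k^2/C\le\min_i\big(F_i(x^k)-F_i(x^{k+1})\big)\le u(x^k)\le F_\lambda(x^k)-F_\lambda(x^*)\le Ce_k^2.$$
So $u^\delta(x^k)\asymp e_k^2$ by Theorem 5.2. Theorem 5.3 gives $A_\delta<\infty$, and the arithmetic–geometric mean inequality gives the last bound. ∎

**Remark 5.1** The order $1/\kappa$ in (i) is that of the scaled gradient method in [5]. Part (i) shows that the quasi-Newton steps preserve it. Its constants refer to one fixed inner product, whereas those in (1) refer to $B_k$. The improvement over (1) is part (ii), where the contraction factors are summable.

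## 6 Conclusions

With the BFGS trade-off metric, BBDMO_VM converges two-step superlinearly under the hypotheses of Theorem 3.2, and it can be exactly linear when the multiplier is not unique. With stabilized weights and a corrected trial point, one matrix suffices for monotone Q-superlinear convergence at every regular limit.

Three points remain open.

- We have not decided whether "two-step" in Theorem 3.2 can be replaced by "one-step".
- The constants in the superlinear bounds are not explicit. They depend on the initial data and on the limit, in particular through the Hoffman constant in (2).
- The results are theoretical. We have not tested whether the second Jacobian evaluation in SVMMO pays off in practice.
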